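# The exact exponent 31/36 of an anchored proximal-type method with random non-monotonic stepsizes for monotone equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how much of Halpern acceleration survives when the stepsizes of the inertial subgradient extragradient method of Yotkaew, Wairojjana and Pakkaranang keep moving up and down. The anchoring weights are $1/(n+1)$ and the inertial displacements are $O(n^{-3/2})$. The stepsizes are prescribed in advance, by independent draws from any nondegenerate law on a compact subinterval of the admissible range. For almost every such sequence, the smallest of the first $N$ residuals has worst-case order $N^{-31/36+o(1)}$. The worst case is taken over monotone Lipschitz-type equilibrium problems in Hilbert spaces, after the stepsizes have been fixed. Without inertia, a single nonexpansive fixed point problem attains the lower bound at every iteration. In contrast, the residual is at most $N^{-1+o(1)}$ for constant stepsizes, and also for unconstrained affine problems with the same random stepsizes.

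**Keywords:** equilibrium problem; non-monotonic stepsize; Halpern acceleration; lower bound; variational inequalities; fixed point problems

**Mathematics Subject Classification:** 47H05, 47H09, 65K15, 90C60

## 1. Introduction

Let $\mathcal D\neq\emptyset$ be a closed convex set in a real Hilbert space $\mathcal E$, and let $f:\mathcal E\times\mathcal E\to\mathbb R$ vanish on the diagonal. The *equilibrium problem* [3] asks for $\zeta^*\in\mathcal D$ with
$$f(\zeta^*,v)\ge0,\quad\forall\,v\in\mathcal D.\tag{EP}$$
We suppose that a solution exists and that the following conditions hold.

**(C1)** $f(u,v)+f(v,u)\le0$ for $u,v\in\mathcal D$.

**(C2)** There are $k_1,k_2>0$ such that, for $u,v,w\in\mathcal E$,
$$f(u,w)\le f(u,v)+f(v,w)+k_1\|u-v\|^2+k_2\|v-w\|^2 .$$

**(C3)** $f(\cdot,v)$ is sequentially weakly upper semicontinuous on $\mathcal D$ for $v\in\mathcal D$.

**(C4)** $f(u,\cdot)$ is convex and subdifferentiable on $\mathcal E$ for $u\in\mathcal E$.

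Korpelevich's extragradient method [13] was carried over to (EP) in [8, 19]. Its second subproblem can be solved over a half-space [5], and Halpern's anchoring [9] makes it strongly convergent [14]. Yotkaew, Wairojjana and Pakkaranang [21] combine these devices with inertia and with stepsizes that may rise and fall indefinitely below a cap $\sigma$. They call their method accelerated, but give no rate.

Anchoring can indeed accelerate. With weights of order $1/n$ it gives residuals $O(1/N)$ for nonexpansive maps [15, 17]. It does the same for monotone Lipschitz equations [4, 20], where this order is optimal [20]. The dependence on the weights is studied in [4, 18]. These results use constant or regularly chosen stepsizes, as does the rate for the anchored proximal point method in [6]. The closest result for irregular stepsizes is due to Jiang and Yoon [10, Proposition 3.1 and Theorem 3.3]. They allow arbitrary proximal steps $\rho_n$, but tie the anchoring weight to them as $\rho_n/\sum_{j\le n}\rho_j$. In [21] the weights are chosen separately from the steps. This raises the following question.

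*With the classical accelerating weights $1/(n+1)$, what rate can be guaranteed for a typical non-monotonic stepsize sequence?*

We know of no earlier bound that improves on the range between $N^{-1}$ and $N^{-1/2}$. For independent, identically distributed, nonconstant steps in a compact admissible interval, we prove the following almost surely.

(•) Under (C1)–(C4), with inertial displacements $O(n^{-3/2})$, the best of the first $N$ residuals is at most $N^{-31/36+o(1)}$, uniformly over all problems (Theorem 3.5).

(•) The exponent cannot be improved. There is an unconstrained cocoercive problem, depending on the steps, on which the method without inertia has residual at least $c\,n^{-31/36}\log^{-3}(n+1)$ for every $n$ (Theorem 4.2). No inertial rule with displacements $O(n^{-3/2})$ changes the worst-case exponent (Corollary 4.4).

(•) The loss is a nonlinear effect: it does not occur for unconstrained affine problems (Example 5.2).

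The setting differs from that of [21] in three respects. We assume monotonicity instead of pseudomonotonicity. We impose (C2) on all of $\mathcal E$, since the iterates can leave $\mathcal D$. Finally, our steps are prescribed, and we make no claim about the particular sequences produced by the feedback rule (3.2) of [21].

Section 2 collects the tools. Section 3 proves the upper bound, and Section 4 proves the lower bound for variational inequalities and fixed point problems. Section 5 treats three contrasting cases.

## 2. Preliminaries

Fix $0<\rho_-<\sigma<\min\{1/(2k_1),1/(2k_2)\}$. Unless stated otherwise, $\rho_1,\rho_2,\dots$ are independent with a common law on $[\rho_-,\sigma]$ that is not a point mass. Let $\bar\rho$ be its mean, and put
$$t_n=\sum_{j<n}\rho_j,\qquad \xi_n=1-\rho_n/\bar\rho .$$
The letters $c,C$ denote positive constants that depend only on the fixed parameters. We write $a\lesssim b$ for $a\le Cb$, and $a\lessapprox b$ for $a\le C(\log N)^Cb$.

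**Lemma 2.1.** [3, 7] *Under* (C1), (C3) *and* (C4), *each $x\in\mathcal E$ has a unique $z=Jx\in\mathcal D$ such that $\bar\rho f(z,v)\ge\langle x-z,v-z\rangle$ for all $v\in\mathcal D$. The map $J$ is firmly nonexpansive, and its fixed points are the solutions of* (EP).

An operator $\mathcal A$ is *$\Lambda$-cocoercive* if $\langle\mathcal Ax-\mathcal Ay,x-y\rangle\ge\Lambda\|\mathcal Ax-\mathcal Ay\|^2$ for all $x,y$.

**Lemma 2.2.** *Suppose that finitely many pairs $(x_i,g_i)$ in a Hilbert space satisfy $\langle g_i-g_j,x_i-x_j\rangle\ge\Lambda\|g_i-g_j\|^2$, with $\Lambda>0$. Then a $\Lambda$-cocoercive operator on the span of these vectors maps each $x_i$ to $g_i$.*

*Proof.* The map $x_i\mapsto x_i-2\Lambda g_i$ is well defined and nonexpansive. By Kirszbraun's theorem [11] it has a nonexpansive extension $T$ to the span. Take $(I-T)/(2\Lambda)$. □

This interpolation device is standard in performance estimation [16].

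**Lemma 2.3.** (Azuma–Hoeffding [1]) *Let $b_n$ be a complex measurable function of $\rho_1,\dots,\rho_{n-1}$. For finite sums and $x,V>0$,*
$$\mathbb P\Big(\Big|\sum b_n\xi_n\Big|\ge x,\ \sum|b_n|^2\le V\Big)\le4e^{-cx^2/V}.$$
*The same holds with $\xi_n^2-\mathbb E\xi_n^2$ in place of $\xi_n$.*

This form follows by applying Markov's inequality to the supermartingale $\exp(\theta\sum b_n\xi_n-C\theta^2\sum b_n^2)$, separately for real and imaginary parts. We use it with $x$ of order $\sqrt V\log N$. By the Borel–Cantelli lemma, polynomially many such estimates then hold simultaneously for all large $N$, almost surely. Note that $t_n$ is a function of $\rho_1,\dots,\rho_{n-1}$.

## 3. Main algorithm and its convergence analysis

The following is the iteration of [21] with $\psi_n=1/(n+1)$ and prescribed stepsizes.

**Algorithm 1**

**Step 0:** Take $u_0,u_1\in\mathcal D$ and $\epsilon\ge0$.

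**Step 1:** Choose $\phi_n\ge0$ by any rule with $\phi_n\|u_n-u_{n-1}\|\le\epsilon n^{-3/2}$. Put
$$\chi_n=\tfrac n{n+1}\big(u_n+\phi_n(u_n-u_{n-1})\big).$$

**Step 2:** Put $v_n=\arg\min_{v\in\mathcal D}\{\rho_nf(\chi_n,v)+\frac12\|\chi_n-v\|^2\}$.

**Step 3:** Take $\omega_n\in\partial_2f(\chi_n,v_n)$ with $\chi_n-\rho_n\omega_n-v_n\in N_{\mathcal D}(v_n)$. Put
$$\mathcal E_n=\{z:\langle\chi_n-\rho_n\omega_n-v_n,z-v_n\rangle\le0\},\qquad u_{n+1}=\arg\min_{v\in\mathcal E_n}\{\rho_nf(v_n,v)+\tfrac12\|\chi_n-v\|^2\}.$$

The *residual* is $r_n=\|\chi_n-v_n\|$, the quantity in the stopping test of [21]. We set $R=\|u_1\|+\|\zeta^*\|+\epsilon$.

**Lemma 3.1.** *Let $z=Jx$ and $s=x-z$. For every $p\in\mathcal E$,*
$$\|u_{n+1}-p\|^2\le\|\chi_n-p\|^2-\frac{2\rho_n}{\bar\rho}\langle s,\chi_n-p\rangle-c\big(r_n^2+\|u_{n+1}-\chi_n\|^2\big)+C\big(\|s\|^2+\|z-p\|^2\big).$$

*Proof.* Write $\chi,v,u,\rho$ for $\chi_n,v_n,u_{n+1},\rho_n$. Since $z\in\mathcal D\subset\mathcal E_n$, the optimality of $u$ gives
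$$\rho(f(v,z)-f(v,u))\ge\langle\chi-u,z-u\rangle .$$
Since $u\in\mathcal E_n$, we also have $\rho(f(\chi,u)-f(\chi,v))\ge\langle\chi-v,u-v\rangle$. Together with (C2), these yield
$$\|u-z\|^2\le\|\chi-z\|^2+2\rho f(v,z)-(1-2\rho k_1)\|\chi-v\|^2-(1-2\rho k_2)\|u-v\|^2 .$$
By (C1) and Lemma 2.1,
$$\bar\rho f(v,z)\le\langle s,z-v\rangle=-\langle s,\chi-p\rangle+\langle s,\chi-v+z-p\rangle .$$
Replacing $z$ by $p$ increases $\|u-z\|^2-\|\chi-z\|^2$ by $2\langle u-\chi,z-p\rangle$. Young's inequality finishes the proof. □

We compare Algorithm 1 with a proximal iteration that has equal steps and irregular anchoring. Comparisons of schemes on different time grids are classical; see [12]. Put
$$\tau_n=1+t_n/\bar\rho,\qquad\kappa_i=\#\{n:\tau_n\le i\},\qquad M_i=\sum_{\tau_n\le i}\xi_n .$$
Then $0\le\kappa_{i+1}-\kappa_i\le C$ and $\kappa_i\asymp i$ for $i\geq1$. Since $\tau_{\kappa_i+1}=i+O(1)$,
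$$\kappa_i=i+M_i+O(1)\qquad(i\ge0).\tag{3.1}$$
Starting from $X_1=0$, define
$$x_i=X_i/\kappa_i,\quad z_i=Jx_i,\quad s_i=x_i-z_i,\quad S_i=\kappa_is_i,\quad X_{i+1}=X_i-S_i=\kappa_iz_i.\tag{3.2}$$
Thus $x_{i+1}$ is a convex combination of $z_i$ and $0$, with weight $O(1/i)$ on $0$. If $\|\zeta^*\|\le1$, the inequality $\|z_i-\zeta^*\|^2\le\|x_i-\zeta^*\|^2-\|s_i\|^2$ gives
$$\|x_i\|,\|z_i\|\le2,\qquad\sum_{i\le N}\|s_i\|^2\lesssim\log N.\tag{3.3}$$

**Lemma 3.2.** *For every sequence of steps in $[\rho_-,\sigma]$, every $\bar\rho\in[\rho_-,\sigma]$ and $N\ge2$,*
$$\sum_{n\le N}n^2r_n^2\lesssim R^2N\log N+\sum_{i\le CN}\|S_i\|^2 .$$

*Proof.* By scaling, assume $R=1$. Interpolate $X_i$ linearly to a function $X(\tau)$. Put
$$\Delta_n=nu_n-X(\tau_n),\qquad\tilde\Delta_n=(n+1)\chi_n-X(\tau_n),$$
so that $\|\tilde\Delta_n-\Delta_n\|\le n^{-1/2}$.

The sets $I_n=\{\lfloor\tau_n\rfloor,\dots,\lfloor\tau_{n+1}\rfloor\}$ have bounded size and bounded overlap. For $i\in I_n$ we have $\kappa_i=n+O(1)$. Hence, with $p=X(\tau_n)/(n+1)$,
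$$\|(n+1)s_i-S_i\|\lesssim\|s_i\|,\qquad(n+1)\|z_i-p\|\lesssim1+\sum_{l\in I_n}\|S_l\|.$$
Apply Lemma 3.1 with $x=x_{\lfloor\tau\rfloor}$, average over $\tau\in[\tau_n,\tau_{n+1}]$, and multiply by $(n+1)^2$. The main linear term is $-2\langle\Xi,\tilde\Delta_n\rangle$, where
$$\Xi=\int_{\tau_n}^{\tau_{n+1}}S_{\lfloor\tau\rfloor}\,d\tau=X(\tau_n)-X(\tau_{n+1}).$$
It cancels in the identity
$$\|\Delta_{n+1}\|^2=(n+1)^2\|u_{n+1}-p\|^2+2\langle\Xi,\tilde\Delta_n+(n+1)(u_{n+1}-\chi_n)\rangle+\|\Xi\|^2 .$$
After Young's inequality we obtain
$$\|\Delta_{n+1}\|^2+cn^2r_n^2\le\|\tilde\Delta_n\|^2+C\|\tilde\Delta_n\|\sum_{I_n}\|s_i\|+C+C\sum_{I_n}\|S_i\|^2 .$$
Let $\Delta^*=\max_{n\le N+1}\|\Delta_n\|$. Summing and using (3.3) gives
$$(\Delta^*)^2+\sum_{n\le N}n^2r_n^2\lesssim\Delta^*\sqrt{N\log N}+N+\sum_{i\le CN}\|S_i\|^2,$$
and the claim follows. □

Call $(a_I)_{I\in\mathbb Z}$ an *$m$-sequence* if $a_I=M_{(I+1)m}-M_{Im}$ for all $I$, or if this holds for even $I$ and $a_I=0$ for odd $I$.

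**Lemma 3.3.** *Almost surely, for all large $N$, the following estimates hold whenever they involve only values $M_i$ with $|i|\le3N$. First, $|M_j-M_i|\lessapprox|j-i|^{1/2}$. Second, for each $m$-sequence, each interval $\mathcal I$ of at most $\ell$ integers and each integer $g\ge1$,*
$$\sup_\theta\Big|\sum_{I\in\mathcal I}a_Ie^{\mathrm i\theta I}\Big|\lessapprox\sqrt{\ell m},\qquad\Big|\sum_{I\in\mathcal I}a_Ia_{I+g}\Big|\lessapprox m\sqrt\ell .\tag{3.4}$$

*Proof.* Apply Lemma 2.3 with $V=C|j-i|$ for the increments. For the Fourier sums take $V=C\ell m$ and restrict $\theta$ to a grid of mesh $N^{-3}$. In the last sum, expand $a_{I+g}$ in the $\xi_n$. There are $O(\ell m)$ terms. The coefficient of $\xi_n$ depends only on earlier steps, and it is $\lessapprox\sqrt m$ by the first estimate. So Lemma 2.3 applies again. □

The next lemma is the core of the upper bound. Shifts act almost isometrically on a nonexpansive orbit, a fact familiar from Baillon's ergodic theorem [2]. We make this quantitative and then average over shifts, as in van der Corput's method.

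**Lemma 3.4.** *Let $E(N)$ be the supremum of $\sum_{i\le N}\|S_i\|^2$ in* (3.2) *over all firmly nonexpansive maps $J$ on Hilbert spaces with a fixed point of norm at most one. Almost surely, $E(N)\le N^{23/18+o(1)}$.*

*Proof.* Put $\lambda(N)=1+N^{-23/18}E(N)$. For large $N$, set
$$\lambda=\lambda(2N),\qquad E_0=N^{23/18},\qquad\ell=\lceil N^{2/9}\rceil,\qquad H=\ell\sqrt N\asymp N^{13/18}.$$
All orbit indices below are at most $2N$, so $\sum\|S_i\|^2\lesssim E_0\lambda$. Let $q_i=\langle S_i,z_i\rangle$ and $Q_i=\sum_{l<i}q_l$. Note that $|q_i|\le2\|S_i\|$.

Multiplying $\langle s_i-s_j,z_i-z_j\rangle\ge0$ by $\kappa_i\kappa_j$ gives
$$\langle S_i-S_j,X_{i+1}-X_{j+1}\rangle+(\kappa_j-\kappa_i)(q_i-q_j)\ge0,$$
that is,
$$\|X_{i+1}-X_{j+1}\|^2+\|S_i-S_j\|^2\le\|X_i-X_j\|^2+2(\kappa_j-\kappa_i)(q_i-q_j).\tag{3.5}$$
Expanding $\|X_{i+1}+S_i\|^2$ shows that
$$2q_i=\|X_i\|^2/\kappa_i-\|X_{i+1}\|^2/\kappa_{i+1}-\|S_i\|\|s_i\|+O(1).$$
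The function $\|X\|^2/\kappa$ is Lipschitz on the cone $\|X\|\le2\kappa$. By (3.3) and Cauchy–Schwarz,
$$|Q_j-Q_i|\lessapprox\|X_j-X_i\|+|j-i|+\sqrt{E_0\lambda}.\tag{3.6}$$

**Step 1: Variation along diagonals.** Let $\bar\kappa$ interpolate $\kappa$ linearly between the multiples of $m_1=\lceil N^{5/9}\rceil$. By (3.1) and Lemma 3.3,
$$|\kappa_i-\bar\kappa_i|\lessapprox\sqrt{m_1},\qquad|\bar\kappa_{i+1}-\bar\kappa_i-1|\lessapprox1/\sqrt{m_1}.$$
Define
$$G(i,j)=\|X_i-X_j\|^2+2(\bar\kappa_j-\bar\kappa_i)(Q_j-Q_i),\qquad U=\max_{|i-j|\le H}\|X_i-X_j\|.$$
For $|i-j|\le H$, (3.5) and (3.6) imply
$$G(i+1,j+1)-G(i,j)\lessapprox\sqrt{m_1}\,(\|S_i\|+\|S_j\|)+(U+H\sqrt\lambda)/\sqrt{m_1}.$$
We have $\sqrt{m_1NE_0}\asymp N^{51/36}\le H^2$ and $N/\sqrt{m_1}\asymp H$. So the positive increments of $G$ along one diagonal have sum $\lessapprox H(U+H\sqrt\lambda)$. By (3.6), the same quantity bounds $|G(i,j)-\|X_i-X_j\|^2|$. Moreover, $\|X_{1+h}-X_1\|\lesssim H$ for $h\le H$.

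It follows that $U^2\lessapprox H(U+H\sqrt\lambda)$. The total variation of a sequence equals twice the sum of its positive increments, plus its first value, minus its last. Hence
$$U\lessapprox H\sqrt\lambda,\qquad\sum_i|G(i+1,i+h+1)-G(i,i+h)|\lessapprox H^2\lambda\quad(h\le H).\tag{3.7}$$

**Step 2: Correlation with the steps.** Let $m\le\sqrt N$, let $(a_I)$ be an $m$-sequence, and let $d$ be an integer with $|d|\le2\sqrt N$. We claim that, over any interval of indices in $[1,3N/2]$,
$$\Big|\sum_ia_{\lfloor(i+d)/m\rfloor}q_i\Big|\lessapprox\Theta:=E_0\big(\sqrt\lambda+N^{-1/36}\lambda\big).\tag{3.8}$$
The coefficients are constant on blocks of length $m$. The indices $i\le H$ and the incomplete blocks contribute $\lessapprox\sqrt{mHE_0\lambda}\lesssim\Theta$. Divide the remaining blocks into $O(N/(\ell m))$ windows of $\ell$ blocks each, the last one possibly shorter.

Fix a window $w$ that starts at $i_0$. Relabel its coefficients $a_0,\dots,a_{\ell-1}$, padding with zeros, and set all other $a_I$ to zero. Put $i_I=i_0+Im$ and $b_I=a_I-a_{I-1}$. For $0\le p<\ell$, define
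$$Y_X(p)=\sum_{I=0}^{\ell}b_IX_{i_{I+p}},$$
and define $Y_Q(p)$ and $Y_{\bar\kappa}(p)$ in the same way. The contribution of $w$ to the sum in (3.8) is $-Y_Q(0)$. Since $\sum b_I=0$,
$$F(p):=\|Y_X(p)\|^2+2Y_{\bar\kappa}(p)Y_Q(p)=-\sum_{g=1}^{\ell}\sum_Ib_Ib_{I+g}\,G(i_{I+p},i_{I+g+p}).$$
By Lemma 3.3, the partial sums of $b_Ib_{I+g}$ are $\lessapprox m\sqrt\ell$ for $g\ge2$, and $\lessapprox m\ell$ for $g=1$. Let $V_{g,w}$ be the variation of $i\mapsto G(i,i+gm)$ on $[i_0,i_0+2\ell m]$. Summation by parts gives
$$|F(p)-F(0)|\lessapprox B_w:=m\ell V_{1,w}+m\sqrt\ell\sum_{g=2}^{\ell}V_{g,w}.$$
These intervals have bounded overlap, so (3.7) gives $\sum_wB_w\lessapprox m\ell^{3/2}H^2\lambda$.

Let $E_w$ be the sum of $\|S_i\|^2$ over $[i_0,i_0+2\ell m]$. The sequence $Y_X(p)$ is the correlation of $(a_I)$ with the block sums of $S_i$. Likewise, $-Y_Q(p)$ is its correlation with the block sums of $q_i$. Plancherel's identity and (3.4) yield
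$$\frac1\ell\sum_p\big(\|Y_X(p)\|^2+Y_Q(p)^2\big)\lessapprox m^2E_w .$$
Also $|Y_{\bar\kappa}(p)|\lessapprox\ell m^{3/2}$. Averaging over $p$, we find
$$F(0)\lessapprox m^2E_w+\ell^2m^3+B_w .$$
For $i\in w$ we have $\|z_i-z_{i_0}\|\lesssim(U+H)/i$. Therefore
$$|Y_Q(0)+\langle Y_X(0),z_{i_0}\rangle|\lessapprox e_w:=H\sqrt{m\lambda}\sum_{i\in w}\|S_i\|/i .$$
The last two estimates and Young's inequality give
$$|Y_Q(0)|\lessapprox(m^2E_w+\ell^2m^3+B_w)^{1/2}+e_w .$$
Now sum over $w$, using Cauchy–Schwarz and $i>H$. The total is
$$\lessapprox\sqrt{NmE_0\lambda/\ell}+N\sqrt m+\sqrt{N\ell^{1/2}H^2\lambda}+\lambda\sqrt{mHE_0}.$$
Here $Nm/\ell\le E_0$, $N\sqrt m\le E_0$, $N\ell^{1/2}H^2\asymp E_0^2$ and $mH\lesssim N^{-1/18}E_0$. This proves (3.8).

**Step 3: Closing the estimate.** Let $h\le\sqrt N$ be a power of two, and write $[i]_m=m\lfloor i/m\rfloor$. We have
$$M_i-M_{[i]_h}=\sum_{m=1,2,4,\dots,h/2}\big(M_{[i]_m}-M_{[i]_{2m}}\big).$$
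Each summand has the form $a_{\lfloor(i-m)/m\rfloor}$ for an $m$-sequence. Also, $M_{[i+h]_h}-M_{[i]_h}=a_{\lfloor i/h\rfloor}$ for an $h$-sequence. So $M_{i+h}-M_i$ is a signed sum of $O(\log N)$ coefficients of the kind in (3.8).

Sum (3.5) with $j=i+h$ over $i<l$, where $l\le N+\sqrt N$, and insert (3.1). The terms containing $M$ contribute $\lessapprox\Theta$. The $O(1)$ terms contribute $\lesssim\sqrt{NE_0\lambda}\le\Theta$. The terms $h(q_i-q_{i+h})$ telescope, and by (3.6) they contribute $\lessapprox h\|X_{l+h}-X_l\|+\Theta$. Consequently,
$$\|X_{l+h}-X_l\|^2+\sum_{i<l}\|S_{i+h}-S_i\|^2\lessapprox\Theta.\tag{3.9}$$

Let $A_h$ be the forward average over $h$ indices. Then
$$(A_hS)_i=(X_i-X_{i+h})/h,\qquad A_hS-A_{2h}S=\tfrac12A_h(S-S_{\cdot+h}).$$
Telescope from $h=1$ to the largest power of two not exceeding $\sqrt N$. By (3.9), $\sum_{i\le N}\|S_i\|^2\lessapprox\Theta$. Taking the supremum over $J$ gives
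$$\lambda(N)\lessapprox\sqrt{\lambda(2N)}+N^{-1/36}\lambda(2N).$$
The number $e=\limsup\log\lambda(N)/\log N$ is nonnegative, and it is finite by (3.3). It satisfies $e\le\max\{e/2,\,e-1/36\}$, so $e=0$. □

Lemmas 3.2 and 3.4 together give the upper bound.

**Theorem 3.5.** *For almost every stepsize sequence and every $\delta>0$ there is a constant $C_\delta$, depending on the sequence, with the following property. For every solvable problem satisfying* (C1)–(C4)*, every run of Algorithm 1 and every $N\ge1$,*
$$\min_{n\le N}r_n\le\Big(\frac3{N^3}\sum_{n\le N}n^2r_n^2\Big)^{1/2}\le C_\delta R\,N^{-31/36+\delta}.$$

## 4. Applications: a matching lower bound

Let $\mathcal D=\mathcal E$ and $f(u,v)=\langle\mathcal Au,v-u\rangle$. With $\phi_n=0$ and $u_1=0$, Algorithm 1 reads
$$\chi_n=\tfrac n{n+1}u_n,\qquad v_n=\chi_n-\rho_n\mathcal A\chi_n,\qquad u_{n+1}=\chi_n-\rho_n\mathcal Av_n.\tag{4.1}$$

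Random steps have no dominant frequency for a fixed rotation to exploit. We therefore use a whole band of rotations and realign their phases with the steps in each successive time window. Realignment alone would violate monotonicity. At short time lags the violation is offset by the gain from the alignment, and at long lags by one slowly moving extra coordinate.

**Proposition 4.1.** *Almost surely, the following holds for each $\Lambda>0$ and all sufficiently large powers $N$ of two. There is a $\Lambda$-cocoercive operator $\mathcal A$ on a finite-dimensional space, with a zero of norm $\sqrt3$, for which* (4.1) *satisfies*
$$\|\mathcal A\chi_n\|\ge cN^{-31/36}(\log N)^{-2}\qquad(N/2\le n\le N),$$
*and $\mathcal A\chi_n\ne0$ for all $n\le N$.*

*Proof.* Constants may depend on $\Lambda$. Put
$$K=\log N,\quad m=\sqrt N,\quad H=N^{13/18},\quad\gamma=1/H,\quad\alpha=K^{-2}H^{-1/2},\quad h_0=HN^{-1/100}.$$
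Fix a smooth probability density $\vartheta$ supported in $(1,2)$. Let $d\mu=m\vartheta(m\omega)\,d\omega$ and $\Gamma(x)=\int e^{\mathrm i\omega x}d\mu$. Then $\Gamma$ is a fixed Schwartz function of $x/m$. For $h>0$ and $\nu=\min\{1,h/m\}$,
$$\int|e^{\mathrm i\omega h}-1|^2d\mu\ge c\nu^2.\tag{4.2}$$

**Step 1: Estimates on the steps.** For $-1\le I\le\sigma N/H$, let $\Omega_I=[(I+\frac25)H,(I+\frac35)H]$. A *weight* is either the indicator of some $\Omega_I$, or a function $x\mapsto\mathbf 1_{x<t}\,e^{-\gamma(t-x)}$ with $0\le t\le\sigma N$. A *kernel* is either of the functions
$$\Gamma(x-h),\qquad\nu^{-2}\big(2\Gamma(x)-\Gamma(x+h)-\Gamma(x-h)\big),\qquad\rho_-\le h\le\sigma N .$$
Almost surely, for large $N$, all weights $b,b'$, all kernels $g$ and all $\omega\in[1/m,2/m]$ satisfy
$$\Big|\sum_j\xi_jb(t_j)e^{\mathrm i\omega t_j}\Big|\le K\sqrt H,\qquad\Big|\sum_{i\ne j}\xi_i\xi_jb(t_i)b'(t_j)g(t_i-t_j)\Big|\lesssim K^2\sqrt{Hm}.\tag{4.3}$$
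In addition,
$$\sum_{t_j\in\Omega_I}\xi_j^2\ge cH\quad(I\ge0),\qquad|t_n-\bar\rho n|\lesssim K\sqrt N\quad(n\le N+1).\tag{4.4}$$

To see this, note that the $t_j$ are $\rho_-$-separated. Hence $\sum_jb(t_j)^2\lesssim H$ and $\sum_j|g(\pm(t_j-x))|\lesssim m$, and kernels are uniformly bounded. Lemma 2.3 gives (4.4) and the first part of (4.3). It also gives
$$\Big|\sum_{i<j}\xi_ib(t_i)g(\pm(t_i-x))\Big|\lesssim K\sqrt m$$
for all $j\le CN$ and $|x|\le CN$. Now group the double sum in (4.3) by its larger index, take $x=t_j$, and apply Lemma 2.3 with $V=CK^2Hm$.

In these applications the continuous parameters are first restricted to grids of mesh $N^{-10}$. Rounding moves at most one $t_j$ across the jump of each weight. It therefore changes the single sums by $O(1)$ and the double sums by $O(m)$.

**Step 2: A slowly turning curve.** Take a complex Euclidean space with orthonormal basis $\mathbf e_0,\mathbf e_1,(\mathbf f_I)_I$ and Hermitian product $(\cdot,\cdot)$. Let $\mathcal H$ be the $L^2(\mu)$ space of functions with values in it, with real inner product $\operatorname{Re}\int(\cdot,\cdot)\,d\mu$. Put $\zeta=\mathbf e_0+\mathbf e_1$ and
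$$y_I(\omega)=\frac1{K\sqrt H}\sum_{t_j\in\Omega_I}\xi_je^{\mathrm i\omega t_j},\qquad Z_I=-y_I\mathbf e_{I\bmod2}+\sqrt{1-|y_I|^2}\,\mathbf f_I .$$
For each $\omega$, the $Z_I$ are unit vectors, and consecutive ones are orthogonal.

Fix a smooth nondecreasing $\theta:[0,1]\to[0,\pi/2]$ with the following properties, where $q=\sin\theta$:

- $\theta=0$ on $[0,\frac1{20}]$, and $\theta=\frac\pi2$ on $[\frac{19}{20},1]$;
- $q'=q$ on $[\frac15,\frac45]$, and $q'\le q$ on $[\frac45,1]$.

One may take $q=0.9e^{x-4/5}$ on the middle interval. The continuation to the right exists because $\log(10/9)<3/20$.

For $t=(I+x)H$ with $0\le x\le1$, define
$$P(t)=\cos\theta(x)\,Z_{I-1}+\sin\theta(x)\,Z_I .$$
For each $\omega$ this curve is smooth, with $|P|=1$, $(P',P)=0$, $|P'|\lesssim\gamma$ and $|P''|\lesssim\gamma^2$. Write $\gamma P-P'=\sum_Ip_I(t)Z_I$. At most two coefficients are nonzero at a time, and they are $O(\gamma)$. The choice of $\theta$ ensures that
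$$p_I(t)\ne0\ \Longrightarrow\ \operatorname{dist}(t,\Omega_I)\ge H/5,\tag{4.5}$$
$$\sum_Ip_I(t)\sum_{t_j\in\Omega_I,\ t_j<t}\xi_j^2e^{-\gamma(t-t_j)}\ge c\qquad(H\le t\le\sigma N).\tag{4.6}$$
For (4.6), note that $p_{I-1}\ge\gamma\cos\theta$ and $p_I=\gamma(q-q')$. If $x\le4/5$, the term with $p_I$ vanishes and $\cos\theta\ge c$. If $x\ge4/5$, both coefficients are nonnegative, and the continuous function $\cos\theta+q-q'$ has no zero. In both cases (4.4) gives the claim.

Finally, let
$$a(t)=\min\Big\{1,\frac{(t-t_{N/4})_+}{t_{N/2}-t_{N/4}}\Big\}^2,\qquad W=a\alpha e^{-\mathrm i\omega t}P,\qquad D=a\alpha e^{-\mathrm i\omega t}P'.$$
For $s<t$ we have
$$(a(t)-a(s))^2\lesssim a(t)(t-s)^2/N^2.\tag{4.7}$$

**Step 3: The orbit.** Call $\chi_n$ and $v_{n-1}$ the *nodes of index $n$*, for $n\le N+1$. Put $\beta=\gamma+\mathrm i\omega$. Generate the nodes by (4.1), assigning to a node $x$ of index $n$ the value
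$$\mathcal Ax=\beta(x-\zeta)-\gamma W(t_n)-D(t_n).\tag{4.8}$$
We add $\zeta$ as a further node of index $1$. Its value is $0$. For a node of index $n$, write $w(x)=x-\zeta-W(t_n)$. Put
$$\Psi(t)=-\zeta\sum_{t_j<t}\xi_je^{\mathrm i\omega t_j-\gamma(t-t_j)} .$$
By (4.3), $\|\Psi\|\lesssim K\sqrt H$. We claim that, for $n\ge N/9$,
$$w(\chi_n)=\frac1{n+1}\Big(e^{-\mathrm i\omega t_n}\Psi(t_n)-\frac{\zeta}{\bar\rho\beta}\Big)+\eta_n,\qquad\|\eta_n\|\lesssim\frac{\alpha H}N,\quad\|\eta_{n+1}-\eta_n\|\lesssim\frac{\alpha H}{Nm}.\tag{4.9}$$

The recursion has the form
$$\chi_{n+1}-\zeta=\tfrac{n+1}{n+2}\big(L_n(\chi_n-\zeta)+F_n\big)-\tfrac{\zeta}{n+2},$$
where $F_n$ collects the terms containing $W$ and $D$, and
$$L_n=1-\rho_n\beta+\rho_n^2\beta^2=e^{-\rho_n\beta}+O(1/N),\qquad|L_n|\le1-c\gamma .$$
The curve $\hat W=\alpha e^{-\mathrm i\omega t}P$ satisfies $\|\hat W'\|\lesssim\alpha/m$ and $\|\hat W''\|\lesssim\alpha/N$. At $x=\zeta+W(t_n)$, formula (4.8) gives $-a(t_n)\hat W'(t_n)$. Taylor's formula therefore shows that
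$$L_nW(t_n)+F_n=W(t_{n+1})+O(\alpha/N).$$
The factor $(n+1)/(n+2)$ adds an error of the same order, because $W(t_n)=0$ for $n\le N/4$.

Let $Y_n$ be the bracket in (4.9). Since $\xi_n+\rho_n/\bar\rho=1$, direct substitution gives $Y_{n+1}=L_nY_n-\zeta+O(1/m)$. Hence
$$\eta_{n+1}=\tfrac{n+1}{n+2}L_n\eta_n+O\big(\alpha/N+1/(nm)\big).$$
For $n\ge N/16$ the last term is $O(\alpha/N)$. Earlier errors are polynomially bounded, and they are damped by $e^{-cN/H}$ before index $N/9$. This proves the bound on $\eta_n$. The bound on its increments follows from $|L_n-1|\lesssim1/m$.

In particular, $\|w(\chi_n)\|\lesssim m/N$. The identity $\mathcal Ax=\beta w+\mathrm i\omega W-D$ then gives $\|\mathcal A\chi_n\|\lesssim\alpha/m$. It also gives
$$\|\mathcal A\chi_n\|\ge c\alpha/m=cK^{-2}N^{-31/36}\qquad(n\ge N/2).\tag{4.10}$$
For $n\ge N/8$, (4.8) yields $u_n-v_{n-1}=\rho_{n-1}(\mathcal A\chi_{n-1}-\mathcal Av_{n-1})=O(\alpha/N)$. Since $u_n=\chi_n+\chi_n/n$,
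$$w(v_{n-1})=w(\chi_n)+\zeta/n+O(\alpha/N).\tag{4.11}$$

**Step 4: The extra coordinate.** Append a real coordinate on which the operator is $x\mapsto(x-1)/N$. It starts at $0$, and the solution node has coordinate $1$. In this coordinate, $Y_n=(n+1)(1-\chi_n)$ satisfies
$$Y_1=2,\qquad Y_{n+1}=\big(e^{-\rho_n/N}+O(N^{-2})\big)Y_n+1 .$$
By (4.4), the orbit nodes of index $n$ have coordinate
$$1-\frac{1-e^{-\bar\rho n/N}}{\bar\rho n/N}+O(K/\sqrt N).$$
For two nodes, write $\Delta$ for differences and put
$$\mathcal Q=\langle\Delta\mathcal Ax,\Delta x\rangle-\Lambda\|\Delta\mathcal Ax\|^2 .$$
The contribution $\mathcal Q_0$ of the extra coordinate is always nonnegative. If the times of two orbit nodes differ by $h>h_0$, then
$$\mathcal Q_0\ge ch^2/N^3.\tag{4.12}$$
For the solution node and any orbit node, $\mathcal Q_0\ge c/N$.

**Step 5: Cocoercivity.** Take nodes of indices $n\ge j$, and put $t=t_n$, $s=t_j$, $h=t-s$. Let
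$$V=\gamma W-D=a\hat V,\qquad\hat V=\alpha e^{-\mathrm i\omega t}(\gamma P-P').$$
Multiplication by $\mathrm i\omega$ is skew, and $2\Lambda|\beta|^2\le\gamma/2$. Thus the contribution $\mathcal Q_1$ of $\mathcal H$ satisfies
$$\mathcal Q_1\ge\tfrac\gamma2\|\Delta w\|^2+\langle\Delta V,\Delta w\rangle-\langle\Delta D,\Delta W\rangle-2\Lambda\|\Delta(a\hat W')\|^2.\tag{4.13}$$
By (4.7), $\|\Delta(a\hat W')\|^2\lesssim a(t)\alpha^2\nu^2/N$. Since $(P',P)=0$,
$$-\langle\Delta D,\Delta W\rangle=\alpha^2a(t)a(s)\operatorname{Re}\int e^{-\mathrm i\omega h}\big[(P'(t),P(s))+(P(t),P'(s))\big]d\mu .$$

Suppose $h\le H/20$. If $s$ and $t$ lie in different blocks $[IH,(I+1)H]$, the bracket vanishes. If $t=(I+x)H$ and $s=(I+x')H$, it equals $-\gamma(\theta'(x)-\theta'(x'))\sin(\theta(x)-\theta(x'))$. This is $O(h^2/H^3)$ and does not depend on $\omega$. Since $h^2|\Gamma(h)|\lesssim m^2\nu^2$ and $m^2/H^3\le1/N$,
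$$|\langle\Delta D,\Delta W\rangle|\lesssim a(t)\alpha^2\nu^2/N\qquad(h\le H/20).\tag{4.14}$$
Suppose $h>H/20$. The bracket is a combination of boundedly many products $(Z_I,Z_{I'})$, with coefficients $O(\gamma)$. For $I=I'$ we use the decay of $\Gamma$. For $I\ne I'$ the product is $0$ or $y_I\overline{y_{I'}}$, and we use (4.3). This gives
$$|\langle\Delta D,\Delta W\rangle|\lesssim\frac{\alpha^2}H\sqrt{\frac mH}=K^{-4}\frac{H^2}{N^3}\qquad(h>H/20).\tag{4.15}$$

We now show that $\mathcal Q_0+\mathcal Q_1\ge0$ for large $N$.

**Case 1:** $j=n$, or $n\le N/4$. Then $\Delta W=\Delta D=0$, and $\mathcal Q_1\ge0$.

In the remaining cases $n>N/4$ and $j<n$.

**Case 2:** $j<N/8$. This includes the solution node. We have $\|\gamma W+D\|\lesssim\alpha/H$. So (4.8) and Young's inequality give $\mathcal Q_1\ge-C\alpha^2/H\ge-CN^{-13/9}$, whereas $\mathcal Q_0\ge c/N$.

**Case 3:** $j\ge N/8$ and $h>h_0$. By (4.9) and (4.11),
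$$|\langle\Delta V,\Delta w\rangle|+\alpha^2/N\lesssim\alpha m/(HN)+\alpha^2/N\lesssim N^{-57/36}.$$
This is $o(h_0^2/N^3)$, because $h_0^2/N^3=N^{-56/36-1/50}$. In view of (4.14) and (4.15), every negative term in (4.13) is dominated by (4.12).

**Case 4:** $j\ge N/8$ and $\rho_-\le h\le h_0$. Then $h\le h_0\nu$. Put $\Pi=a(t)\alpha^2\nu^2/N$. The last two terms of (4.13) are $O(\Pi)$. Split
$$\Delta V=a(t)\Delta\hat V+(a(t)-a(s))\hat V(s).$$
By Young's inequality and (4.7),
$$\tfrac\gamma2\|\Delta w\|^2+(a(t)-a(s))\langle\hat V(s),\Delta w\rangle\ge-Ca(t)\alpha^2\gamma h^2/N^2\ge-C\Pi .$$
It therefore suffices to prove that $a(t)\langle\Delta\hat V,\Delta w\rangle\ge(cK-C)\Pi$.

Let $d=e^{-\mathrm i\omega t}-e^{-\mathrm i\omega s}$, so that $|d|\lesssim\nu$. Then
$$\Delta\hat V=\alpha d\,(\gamma P-P')(s)+O(\alpha h/H^2),\qquad\|\Delta\hat V\|\lesssim\alpha\nu/H .$$
From (4.9) and (4.11),
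$$\Delta w=\frac{d\,\Psi(s)}{j+1}+w_*+O(\alpha H\nu/N).$$
Here $w_*$ collects the terms of $\Psi(t)$ with $s\le t_l<t$, together with the multiples of $\zeta$ from (4.11). It is a combination of vectors $e^{\mathrm i\omega x}\zeta$ with $|x|\le h$, whose coefficients have absolute sum $O(1)$. The error term includes the change in $\eta$. It also includes the errors $O(K\sqrt H\,h/(HN)+mh/N^2)$ from freezing the factors $e^{-\gamma t}$ and $1/(n+1)$. These have the stated size because $h\le h_0\nu$.

By (4.5), the inner products of $w_*$ with $\hat V(t)$ and $\hat V(s)$ involve $\Gamma$ only at arguments of modulus at least $H/5-h_0$. They are therefore $O(N^{-10})$. It follows that
$$\langle\Delta\hat V,\Delta w\rangle=\frac\alpha{j+1}\operatorname{Re}\int|d|^2\big((\gamma P-P')(s),\Psi(s)\big)d\mu+O(\alpha^2\nu^2/N).$$
Expand the integral as a double sum in the $\xi_l$. By (4.2) and (4.6), its diagonal part is at least $c\nu^2/(K\sqrt H)$. By (4.3), its off-diagonal part has modulus at most
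$$C\frac{\nu^2}{K\sqrt H}\,K^2\sqrt{m/H},$$
which is negligible in comparison. Since $1/(K\sqrt H)=K\alpha$, we obtain $a(t)\langle\Delta\hat V,\Delta w\rangle\ge(cK-C)\Pi$, as required.

Lemma 2.2 now gives a $\Lambda$-cocoercive operator that takes all the prescribed values. It acts on a finite-dimensional subspace of $\mathcal H\oplus\mathbb R$ and vanishes at $(\zeta,1)$. Its iterates are our nodes, so (4.10) applies. The extra coordinate of $\mathcal A\chi_n$ is nonzero for every $n\le N$. □

**Theorem 4.2.** *For almost every stepsize sequence and every $\Lambda>0$, there are a constant $c_0>0$ and a sequentially weakly continuous, $\Lambda$-cocoercive operator $\mathcal A$ on $\ell^2$, having a zero, such that* (4.1) *satisfies*
$$\|\mathcal A\chi_n\|\ge\frac{c_0}{n^{31/36}\log^3(n+1)}\qquad\text{for all }n\ge1 .$$

*Proof.* For each large $p$, let $\mathcal A_p$ be the operator of Proposition 4.1 with $N=2^p$. Let $\mathcal A$ be the Hilbert direct sum of the maps $x\mapsto p^{-1}\mathcal A_p(px)$. The summands are $\Lambda$-cocoercive and have zeros of norm $\sqrt3/p$. So $\mathcal A$ is well defined, is $\Lambda$-cocoercive and has a zero. It is bounded on bounded sets and continuous on each finite-dimensional summand. Hence it is sequentially weakly continuous.

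Iteration (4.1) acts on each summand separately. For large $n$, the summand with $2^{p-1}\le n\le2^p$ gives the bound. No residual vanishes, so decreasing $c_0$ covers the remaining $n$. □

Taking $\Lambda\ge1/2$ and $\mathcal B=I-\mathcal A$ gives the corresponding statement for the fixed point scheme of [21, Corollary 4.2], run with our weights and steps.

**Corollary 4.3.** *For almost every stepsize sequence there is a sequentially weakly continuous nonexpansive map $\mathcal B$ on $\ell^2$, with a fixed point, for which* (4.1) *with $\mathcal A=I-\mathcal B$ satisfies $\|\chi_n-\mathcal B\chi_n\|\ge c_0n^{-31/36}\log^{-3}(n+1)$ for all $n$.*

Fix the steps, $\epsilon$, and a rule for choosing $\phi_n$ in Algorithm 1. Let $\mathcal W_N$ be the supremum of $R^{-1}\min_{n\le N}r_n$ over all solvable problems satisfying (C1)–(C4) with the given $k_1,k_2$, and over all solutions and starting points with $R>0$.

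**Corollary 4.4.** *For almost every stepsize sequence, every $\epsilon\ge0$ and every such inertial rule,*
$$\lim_{N\to\infty}\frac{\log\mathcal W_N}{\log N}=-\frac{31}{36}.$$

*Proof.* The upper bound is Theorem 3.5. For the lower bound, take $\mathcal A$ from Theorem 4.2 with $1/\Lambda\le2\sqrt{k_1k_2}$. The bifunction $\langle\mathcal Au,v-u\rangle$ satisfies (C1), (C2) and (C4). If $x_n\rightharpoonup x$, then $\langle\mathcal Ax_n,x_n-x\rangle\ge\langle\mathcal Ax,x_n-x\rangle\to0$. Together with weak continuity, this gives (C3).

Run Algorithm 1 from $u_0=u_1=0$ on the operator $x\mapsto T\mathcal A(x/T)$. After division by $T$, the inertial displacements are at most $\epsilon/T$. So, as $T\to\infty$, the first $N$ rescaled iterates tend to those of (4.1), and $R/T$ tends to the norm of the zero of $\mathcal A$. Since $r_n=\rho_n\|\mathcal A\chi_n\|$ in (4.1), Theorem 4.2 gives the lower bound. □

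## 5. Illustrations

The following examples show that the exponent depends both on the randomness of the steps and on the nonlinearity of the problem.

**Example 5.1** (Constant steps). If $\rho_n=\bar\rho$, then $\kappa_i=i$, and (3.2) is Halpern's iteration $x_{i+1}=\frac i{i+1}Jx_i$ started at its anchor. Lieder's theorem [15] states that $\|x_i-Jx_i\|\le2\|\zeta^*\|/i$. Lemma 3.2 then gives $\min_{n\le N}r_n\lessapprox R/N$.

**Example 5.2** (Affine problems with random steps). Let $\mathcal D=\mathcal E$, and let $\mathcal A$ be affine and monotone, with (C2) satisfied. Normalize $R=1$. Then $Jx=\zeta^*+L(x-\zeta^*)$, where both $L$ and $F=I-L$ are linear and firmly nonexpansive. The recursion
$$S_i=F(X_i-\kappa_i\zeta^*),\qquad X_{i+1}=X_i-S_i$$
is linear in the input $(\kappa_i)$. Its solution is
$$S_i=-\sum_{j=1}^i(\kappa_j-\kappa_{j-1})L^{i-j}F\zeta^* .$$
We treat the three parts of the input (3.1) separately.

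- The part $i$ gives $S_i=-(I-L^i)\zeta^*$, which is bounded.
- The part $M_i$ gives $\sum_{i\le N}\|S_i\|^2\lessapprox N$. This follows from Plancherel's identity, (3.4) with $m=1$, and $\sum_i\|L^iF\zeta^*\|^2\le1$.
- For the bounded part, firm nonexpansiveness gives $\|X_{i+1}\|^2\le\|X_i\|^2-\|S_i\|^2+C\|S_i\|$. Hence $\sum_{i\le N}\|S_i\|^2\lesssim N$.

By Lemma 3.2, almost surely $\min_{n\le N}r_n\lessapprox R/N$ for large $N$, uniformly over these problems. Thus planar rotations, which supply the tight examples in [18], cannot prove Theorem 4.2.

**Example 5.3** (The worst steps). For arbitrary steps in $[\rho_-,\sigma]$, Lemma 3.2 and (3.3) give $\min_{n\le N}r_n\lessapprox RN^{-1/2}$. This exponent is attained if the steps may be chosen for the horizon $N$.

On $\mathbb C$, take $\mathcal Ax=\mathrm i\omega(x-1)$ with $\omega=\delta/\sqrt N$ and a small fixed $\delta>0$. Let $\rho_n=\varrho(\omega t_n)$, where $\varrho(x)=\rho_-$ if $\sin x\ge0$ and $\varrho(x)=\sigma$ otherwise. In (4.1), the quantity $Y_n=(n+1)(1-\chi_n)$ satisfies $Y_1=2$ and $Y_{n+1}=e^{-\mathrm i\omega\rho_n}(1+O(\omega^2))Y_n+1$. So, for $n\le N$,
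$$|Y_n|\ge\Big|1+\sum_{j\le n}e^{\mathrm i\omega t_j}\Big|-C\delta^2n .$$
If $\omega t_n\le1$, the sum has real part at least $n\cos1$. Otherwise its imaginary part is
$$\frac1\omega\int_0^{\omega t_n}\frac{\sin x}{\varrho(x)}\,dx+O(\omega n+1)\ge cn$$
for large $N$. Hence $\min_{n\le N}r_n\ge c\delta N^{-1/2}$.

## 6. Conclusions

For monotone problems, weights $1/(n+1)$ and inertial displacements $O(n^{-3/2})$, we have found the worst-case exponent of the best residual of the iteration of [21] under almost every independent, identically distributed, nonconstant choice of steps in a compact admissible interval. The exponent is $31/36$, whatever the law of the steps. Thus persistent random fluctuations of the stepsize, however small, cost a fixed power of $N$ in the worst case, although most of the acceleration survives. The problem responsible for the loss is nonlinear and depends on the realized steps, and no test on unconstrained affine problems can reveal it.
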